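\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\pa}{\mathrm{pa}}

\title{Counting the Solutions of Linear Causal Models by Their Bows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter of a linear structural equation model is algebraically $d$-identifiable if its minimal equation over the covariances has degree $d$. In an acyclic mixed graph without bows, $d$ is always $1$. We prove that in an acyclic mixed graph with $n$ vertices and $b$ bows, every finite $d$ is at most $2^b\exp(\pi n\sqrt{b/3})$. The exponent is asymptotically sharp whenever $b\to\infty$ and $b=o(n^2)$. It remains sharp if we count only the real values of a single direct effect, on a suitable open set of covariance matrices. One bow already permits $2^{n-o(n)}$ real values, and the maximum over all acyclic graphs is $2^{\Theta(n^2)}$. We also show that every positive integer occurs as a degree in a graph with one bow, and that computing the degree in general is \#P-hard.
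\end{abstract}

\section{INTRODUCTION}

Let $s$ be a polynomial parameter of a linear structural equation model (SEM), such as a direct effect, a total effect or an error covariance. If $s$ satisfies a nontrivial polynomial equation whose coefficients are polynomials in the observed covariances, the least degree $d$ of such an equation measures how far $s$ is from having an identification formula. For $d=1$ there is a rational formula. For larger $d$, a generic covariance matrix in the model leaves up to $d$ candidates. \citet{GSS} call such a parameter \emph{algebraically $d$-identifiable}. This paper asks how large $d$ can be, what feature of the graph makes it large, and how many of the candidates can be real.

The answer depends on the \emph{bows}, which are the directed edges whose endpoints are also joined by a bidirected edge. All mixed graphs in this paper are acyclic. We show that with $n$ vertices and $b$ bows, every algebraically identifiable parameter satisfies
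$$
d\;\le\;2^b\exp\big(\pi n\sqrt{b/3}\,\big),
$$
whether or not the rest of the model is identifiable. Conversely, if $b\to\infty$ and $b=o(n^2)$, there are generically finite-to-one models in which one direct effect has
$$
\exp\big((1-o(1))\,\pi n\sqrt{b/3}\,\big)
$$
real values, for every covariance matrix in a nonempty open set. Each value comes with a positive definite error covariance. For one bow the maximum is $2^{n-o(n)}$, and for large $n$ it is $2^{\Theta(n\sqrt b)}$ uniformly over $1\le b\le\binom n2$.

The case $b=0$ is the theorem of \citet{BP} that bow-free models are generically identifiable. Less is known when there are bows. \citet{GSS} found six models of degree two on four vertices. They noted that similar graphs can behave very differently under elimination, mentioned bows as an expected source of difficulty, and asked whether the difficulty is intrinsic. \citet{FDD} studied the degree of the whole parametrization and computed examples on five vertices. The survey of \citet{Drton} points out the lack of combinatorial results on finite degrees larger than one. When the directed edges form a rooted tree, finite degrees of direct effects are at most two and can be computed efficiently \citep{GB}, and there is now a graphical criterion \citep{Tree}. \citet{HMS} search for rational formulas of bounded degree. \citet{DZBL} encode arbitrary quadratic systems in the fiber over a specially chosen covariance matrix, using new vertices for each equation. We know of no earlier bound in terms of the number of bows, and of no earlier family whose degree grows faster than exponentially in $n$.

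Four tools come from other subjects. Orientations of a graph serve as a multihomogeneous B\'ezout bound in rigidity theory \citep{BES}. Products of linear forms were used by \citet{MM} to attain such a bound with real Nash equilibria. The quadratic weights in Proposition \ref{prop:blowup} are adapted from the degeneration of matrix multiplication due to \citet{Strassen}. Finally, we count orientations by the method of \citet{Gurvits}.

Section 2 defines the quantities to be estimated, and Section 3 proves the upper bound. Section 4 turns orientations of a graph into real solutions of a SEM. Section 5 derives the extremal results.

\section{DEGREES OF IDENTIFIABILITY}

Let $G=(V,D,B)$ be a mixed graph on $V=\{1,\dots,n\}$, numbered so that $i<j$ for each directed edge $i\to j\in D$. Write $\pa(j)$ for the parents of $j$. A pair of distinct vertices is \emph{missing} if no bidirected edge joins it, and $H$ denotes the set of missing pairs. Thus every directed edge is either a bow or a missing pair.

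The parameter space $\Theta$ consists of the pairs $(\Lambda,\Omega)$ in which $\Lambda$ is a real matrix supported on $D$, and $\Omega$ is positive definite and vanishes on $H$. The covariance matrix is
$$
\Sigma=\phi(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
$$
We can solve this for $\Omega$. So for positive definite $\Sigma$, the points of $\phi^{-1}(\Sigma)$ correspond exactly to the real solutions $\Lambda$ of
\begin{equation}\label{eq:fiber}
f_{ij}:=\big[(I-\Lambda)^T\Sigma(I-\Lambda)\big]_{ij}=0,\qquad \{i,j\}\in H
\end{equation}
\citep[see][]{FDD}. The polynomial $f_{ij}$ involves only columns $i$ and $j$ of $\Lambda$, and has degree at most one in each.

A \emph{parameter} is a polynomial $s$ on $\Theta$. It is \emph{algebraically identifiable} if it is algebraic over the field $\rr(\phi)$ generated by the entries of $\phi$, and its \emph{degree} is then its degree over that field. Let $A(n,b)$ be the largest degree of an algebraically identifiable parameter in any graph with at most $n$ vertices and at most $b$ bows.

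For lower bounds we use a more demanding quantity. Call $G$ \emph{square} if $|D|=|H|$, that is, if $\dim\Theta=\binom{n+1}2$. A solution of a square system of equations is \emph{regular} if the Jacobian is nonsingular there. Let $R(n,b)$ be the largest $N$ for which there exist
\begin{itemize}
\item a square graph with at most $n$ vertices and at most $b$ bows,
\item a positive definite matrix $\Sigma$, and
\item $N$ regular real solutions of (\ref{eq:fiber}) at which some direct effect $\lambda_{ij}$ takes $N$ distinct values.
\end{itemize}
By the implicit function theorem, these solutions persist on a neighborhood of $\Sigma$. The image of $\phi$ then has nonempty interior, so $\phi$ is generically finite-to-one and every parameter is algebraically identifiable. A nonzero polynomial $g(q,\Sigma)$ with $g(\lambda_{ij},\phi)=0$ has $N$ distinct roots in $q$ throughout that neighborhood, so its degree in $q$ is at least $N$. Therefore
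$$
R(n,b)\le A(n,b).
$$

\section{AN UPPER BOUND FROM BOWS}

Let $J$ be the Jacobian of (\ref{eq:fiber}) with respect to $\Lambda$, evaluated at $\Sigma=\phi(\Lambda,\Omega)$. Its kernel is isomorphic to the kernel of $d\phi$. Let $r$ be the generic dimension of this kernel.

A \emph{reduced system} consists of $|D|-r$ of the equations (\ref{eq:fiber}) and $r$ equations of the form $\lambda_{ij}=\text{constant}$. We require that it contain $f_{ij}=0$ for every directed edge $i\to j$ that is not a bow, and that its Jacobian be nonsingular at a generic point of $\Theta$. If $G$ has $b$ bows, exactly $b$ further equations are present. We call them the \emph{extra} equations.

An \emph{assignment} gives each equation $f_{ij}=0$ to $i$ or to $j$, and each equation $\lambda_{ij}=\text{constant}$ to $j$, in such a way that every vertex $j$ receives $|\pa(j)|$ equations.

\begin{prop}\label{prop:bezout}
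Every graph has a reduced system. The degree of an algebraically identifiable parameter is at most the number of assignments of any reduced system.
\end{prop}

\begin{proof}
At $\Lambda=0$ and $\Omega=I$ we have $df_{ij}=-d\lambda_{ij}$ for each edge $i\to j$ that is not a bow. These rows of $J$ are therefore generically independent. Extend them to a basis of the row space of $J$, and then add $r$ coordinate rows to obtain a nonsingular matrix. This gives a reduced system.

Now take any reduced system, and let $\lambda_T$ be the $r$ coordinates that it fixes. The map $\psi=(\phi,\lambda_T)$ has generically injective differential, while $d\phi$ has generic rank $\dim\Theta-r$. Hence the coordinates $\lambda_T$ are algebraically independent over $\rr(\phi)$. An algebraically identifiable parameter thus has the same degree over $\rr(\psi)$ as over $\rr(\phi)$. This is at most $[\rr(\Lambda,\Omega):\rr(\psi)]$, which is the size of a generic complex fiber of $\psi$.

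The Jacobian of the reduced system is singular on a set of dimension less than $\dim\Theta$, and a generic fiber of $\psi$ avoids that set. The points of the fiber therefore give distinct regular solutions of the reduced system.

We apply the multihomogeneous B\'ezout theorem \citep{MS}. It states that if the unknowns of a square system form groups of sizes $m_j$, and equation $e$ has degree at most $a_{ej}$ in group $j$, then the number of isolated solutions is at most the coefficient of $\prod_j t_j^{m_j}$ in $\prod_e\sum_j a_{ej}t_j$. With the columns of $\Lambda$ as groups, this coefficient is the number of assignments.
\end{proof}

\begin{ex}
Brito's example, discussed by \citet{GSS}, has directed edges $1\to2\to3\to4$ and bidirected edges $1\bi2$, $1\bi3$, $1\bi4$. Its only bow is $1\to 2$, and the extra equation is $f_{24}=0$. If this equation goes to vertex $2$, then $f_{23}$ and $f_{34}$ go to the heads of their edges. If it goes to vertex $4$, both go to the tails. There are two assignments, and the model has degree two.
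\end{ex}

In general, the edges assigned to their tails form a flow whose sources are the bows. This limits their total length.

\begin{thm}\label{thm:upper}
For all $n\ge 2$ and $b\ge0$,
$$
A(n,b)\le 2^b\exp\big(\pi n\sqrt{b/3}\,\big).
$$
Moreover, $A(n,1)\le 2^{n-2}$.
\end{thm}

\begin{proof}
The bound increases with $n$ and $b$, so suppose that $G$ has exactly $n$ vertices and $b$ bows. Fix a reduced system. Given an assignment, let $F$ be the set of non-bow edges whose equations go to their tails.

The vertices $1,\dots,t$ together receive as many equations as there are directed edges with head at most $t$. They receive the equation of every non-bow edge with head at most $t$. They also receive the equation of every $i\to j\in F$ with $i\le t<j$. Hence at most $b$ edges of $F$ satisfy $i\le t<j$. Summing over $t$ gives
\begin{equation}\label{eq:length}
\sum_{i\to j\in F}(j-i)\le bn.
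\end{equation}
If $b=0$, then $F$ is empty and there is one assignment. Otherwise, for each $\tau>0$, the number of sets satisfying (\ref{eq:length}) is at most
$$
e^{\tau bn}\prod_{\ell\ge1}(1+e^{-\tau\ell})^n
\le\exp\Big(\tau bn+\frac{\pi^2n}{12\tau}\Big),
$$
since $\int_0^\infty\log(1+e^{-x})\,dx=\pi^2/12$. Take $\tau=\pi/\sqrt{12b}$. There are at most $2^b$ ways to place the extra equations, which proves the first bound.

If $b=1$, let $u$ be the head of the bow and let $v$ receive the extra equation. At each vertex $j$, the out-degree of $F$ minus its in-degree is $1_{j=u}-1_{j=v}$. By acyclicity, $F$ is a directed path from $u$ to $v$, possibly empty. This path determines the assignment, and there are at most $2^{n-2}$ paths starting at $u\ge2$.
\end{proof}

For $b=0$ we also have $r=0$, so every parameter is algebraically identifiable and has degree one. This recovers the theorem of Brito and Pearl.

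\section{MODELS WITH MANY REAL SOLUTIONS}

The equations (\ref{eq:fiber}) all draw their coefficients from one positive definite matrix, so they cannot be chosen independently. Giving every equation its own vertices would cost too much. Instead, we let all the equations share a small pool of source vertices, attached without bows.

\subsection{ORTHOGONAL LINES}

Let $K$ be a simple graph on $\{1,\dots,m\}$, and let $e_j^-$ be the number of neighbors of $j$ that precede it. Let $U_1,\dots,U_m$ be subspaces of a Euclidean space $E$, with $\dim U_j=e_j+1$ and with $\sum_j e_j$ equal to the number of edges of $K$. Then
\begin{equation}\label{eq:lines}
\langle u_i,u_j\rangle=0\qquad\text{for each edge $ij$ of $K$}
\end{equation}
is a square system on the product of the projective spaces $\pp(U_j)$. A finite set $\cz\subset E$ is a \emph{pool} if every $U_j^\perp$ is spanned by a subset of $\cz$. Write $x_+=\max(x,0)$.

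\begin{prop}\label{prop:lines}
Suppose that (\ref{eq:lines}) has $N\ge1$ regular real solutions and that $\cz$ is a pool. Then there is a square mixed graph with $m+|\cz|+\max_j e_j$ vertices for which (\ref{eq:fiber}) has $N$ regular real solutions at some positive definite $\Sigma$. It has $(e_j-e_j^-)_+$ bows into each vertex $j$ of $K$ and no other bows. Every directed edge between vertices of $K$ is an edge of $K$.
\end{prop}

\begin{proof}
Let $\rho=\dim E$. The vertices are the elements of $\cz$, a set $S$ of $\max_j e_j$ spare vertices, and the vertices of $K$. The first two kinds have no parents. The parents of a vertex $j$ of $K$ are
\begin{itemize}
\item a basis $Z_j\subseteq\cz$ of $U_j^\perp$,
\item $\min(e_j,e_j^-)$ of its preceding neighbors in $K$, and
\item $(e_j-e_j^-)_+$ vertices of $S$.
\end{itemize}
Thus $j$ has $\rho-1$ parents. The missing pairs are the edges of $K$ and the pairs $\{z,j\}$ with $z\in Z_j$. The graph is square, and its bows are exactly the edges out of $S$.

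Put $x_z=z$ for $z\in\cz$, and choose a generic vector $x_v\in E$ for every other vertex. Let $\Sigma_0$ be the Gram matrix of all these vectors. For each $j$ in $K$, the vectors $x_j$ and $x_p$, $p\in\pa(j)$, form a basis of $E$. The hyperplane spanned by the parents is the sum of $U_j^\perp$ and $e_j$ generic lines. It therefore contains none of the finitely many lines in $U_j$ that occur in the given solutions. Consequently,
$$
u_j=x_j-\sum_{p\in\pa(j)}\lambda_{pj}x_p
$$
identifies column $j$ of $\Lambda$ with an affine chart of $\pp(E)$ containing all those lines.

At $\Sigma_0$, the equations (\ref{eq:fiber}) are (\ref{eq:lines}) together with $\langle z,u_j\rangle=0$ for $z\in Z_j$. The latter are independent linear equations defining $\pp(U_j)$. So (\ref{eq:fiber}) has $N$ regular real solutions at $\Sigma_0$. They persist at the positive definite matrix $\Sigma_0+\eta I$ for small $\eta>0$.
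\end{proof}

\subsection{A SMALL POOL}

Let $\Gamma$ be a simple graph with ordered vertices. A \emph{demand} is an integer vector $\mathbf d$ with $0\le d_a\le\deg(a)$ whose sum is the number of edges. Let $N(\Gamma,\mathbf d)$ count the ways to give each edge to one of its endpoints so that every $a$ receives $d_a$ edges. Equivalently, it counts the orientations with in-degrees $\mathbf d$.

For $w\ge1$, define two graphs, with $i$ and $j$ ranging over $\{0,\dots,w-1\}$.
\begin{itemize}
\item The graph $\Gamma[w]$ has vertices $(a,i)$, ordered lexicographically. It joins $(a,i)$ to $(a',j)$ whenever $aa'$ is an edge of $\Gamma$.
\item The graph $\Gamma^{(w)}$ has vertices $(a,i,j)$. It joins $(a,i,j)$ to $(a',j,i)$ whenever $aa'$ is an edge of $\Gamma$.
\end{itemize}
The second graph is a $w^2$-fold cover of $\Gamma$, and we give $(a,i,j)$ the demand $d_a$. The next proposition lets the smaller graph $\Gamma[w]$ imitate it.

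\begin{prop}\label{prop:blowup}
Let $\Gamma$ have maximum degree at most $\Delta$, where $\Delta\ge1$, and let $\mathbf d$ be a demand. There are subspaces $U_{a,i}$ of dimensions $wd_a+1$ for which (\ref{eq:lines}), with $K=\Gamma[w]$, has at least $N(\Gamma^{(w)},\mathbf d)$ regular real solutions. They have a pool of size at most $C_0w$, where $C_0$ depends only on $\Delta$ and is bounded by a polynomial in $\Delta$.
\end{prop}

\begin{proof}
Color $\Gamma$ greedily with colors $\chi(a)\in\{1,\dots,\Delta^2+1\}$ so that distinct vertices at distance at most two have different colors. Let $W$ have an orthonormal basis $\mathbf e_{\{c,c'\}}$ indexed by the sets of one or two colors. For a color $c$ and a real polynomial $g$ of degree at most $\Delta$, put
$$
\iota_c(g)=\sum_{c'}g(c')\,\mathbf e_{\{c,c'\}}.
$$
The map $\iota_c$ is injective, and for $c\neq c'$,
\begin{equation}\label{eq:product}
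\langle\iota_c(g),\iota_{c'}(g')\rangle=g(c')\,g'(c).
\end{equation}
Let $E=\rr^{2w-1}\otimes W$, where the first factor has orthonormal basis $\mathbf e_0,\dots,\mathbf e_{2w-2}$. For a number $\varepsilon>0$ to be chosen later, let $U_{a,i}$ consist of the vectors
$$
u_{a,i}=\sum_{j=0}^{w-1}\varepsilon^{(i-j)^2}\,\mathbf e_{i+j}\otimes\iota_{\chi(a)}(g_{a,i,j}),
$$
where the $w$ polynomials $g_{a,i,j}$ have degree at most $d_a$ and take a common value at $\chi(a)$. This space has dimension $wd_a+1$.

We first find the pool. Let $W_{c,d}$ be the image under $\iota_c$ of the polynomials of degree at most $d$, and let $\alpha_i=\sum_j\varepsilon^{(i-j)^2}\mathbf e_{i+j}$. Regard an element of $E$ as a matrix with $2w-1$ rows. It belongs to $U_{a,i}$ exactly when
\begin{enumerate}
\item its rows outside $i,\dots,i+w-1$ vanish,
\item each row lies in $W_{\chi(a),d_a}$, and
\item its column indexed by $\{\chi(a)\}$ is a multiple of $\alpha_i$.
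\end{enumerate}
The first condition is orthogonality to some coordinate vectors. The second is orthogonality to the vectors $\mathbf e_q\otimes y$, with $y$ in a fixed basis of $W_{\chi(a),d_a}^\perp$. For the third, note that $\alpha_0,\dots,\alpha_{w-1}$ are in echelon form. Extend them to a basis of $\rr^{2w-1}$, with dual basis $(\alpha_l^*)$. The third condition is orthogonality to $\alpha_l^*\otimes\mathbf e_{\{\chi(a)\}}$ for $l\neq i$. Taking these vectors for all colors and all $d\le\Delta$ gives a pool of the required size.

Now work in the charts $g_{a,i,j}(\chi(a))=1$. We use (\ref{eq:product}) and the identity
$$
(q-2i)^2+(q-2j)^2=2(i-j)^2+2(q-i-j)^2.
$$
After division by $\varepsilon^{2(i-j)^2}$, the equation $\langle u_{a,i},u_{a',j}\rangle=0$ becomes
$$
\sum_q\varepsilon^{2(q-i-j)^2}\,g_{a,i,q-i}(\chi(a'))\;g_{a',j,q-j}(\chi(a))=0,
$$
where $q-i$ and $q-j$ lie in $\{0,\dots,w-1\}$. This is polynomial in $\varepsilon$, and at $\varepsilon=0$ it reads
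\begin{equation}\label{eq:limit}
g_{a,i,j}(\chi(a'))\;g_{a',j,i}(\chi(a))=0.
\end{equation}
There is one such equation for each edge of $\Gamma^{(w)}$.

Take an orientation counted by $N(\Gamma^{(w)},\mathbf d)$ and set
$$
g_{a,i,j}(t)=\prod_{a'}\frac{t-\chi(a')}{\chi(a)-\chi(a')}.
$$
The product runs over the $d_a$ neighbors $a'$ for which $(a,i,j)$ receives the edge to $(a',j,i)$. The neighbors of a vertex have distinct colors, so in each equation (\ref{eq:limit}) exactly one factor vanishes, namely that of the receiving vertex. Different orientations therefore give different real solutions.

These solutions are regular. Indeed, let $(\dot g_{a,i,j})$ lie in the kernel of the Jacobian. Each $\dot g_{a,i,j}$ vanishes at the $d_a$ roots of $g_{a,i,j}$, and also at $\chi(a)$ by the choice of chart. It has degree at most $d_a$, so it is zero. All the solutions therefore persist, and remain regular, for small $\varepsilon>0$.
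\end{proof}

\subsection{ONE DIRECT EFFECT}

It remains to make a single coefficient distinguish all the solutions.

\begin{prop}\label{prop:separate}
Let $G$ be square, with $N\ge1$ regular real solutions at a positive definite $\Sigma$. Suppose that the heads of its bows are covered by nonempty sets $P_1,\dots,P_k$, with $k\ge1$, none of which contains both ends of a directed edge. Then adding $k+2$ vertices and no bows gives a square graph with $N$ regular real solutions at some positive definite matrix, at which one direct effect takes $N$ distinct values.
\end{prop}

\begin{proof}
For $P\subseteq V$, let $L_P$ consist of the columns of $I-\Lambda$ indexed by $P$, and let $M_P=L_P^T\Sigma_{V,P}$. The polynomial $\det M_P$ on $\Theta$ equals $1$ at $\Lambda=0$, $\Omega=I$. Since $G$ is square, the image of its zero set has measure zero. After moving $\Sigma$ slightly, we may assume that every $M_P$ is invertible at all $N$ solutions.

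If $j$ is not the head of a bow and $P=\pa(j)$, the equations $f_{pj}=0$ for $p\in P$ say that
\begin{equation}\label{eq:forward}
\Lambda_{P,j}=M_P^{-1}L_P^T\,\Sigma_{V,j}.
\end{equation}
So the first column in which two solutions differ belongs to the head of a bow.

Let $P$ be a set that contains no directed edge. To \emph{summarize} $P$, add a vertex $y$ with parents $P$ and with bidirected edges to all vertices outside $P$. Choose its covariances $\Sigma_{V,y}$ generically, and its variance large enough to keep $\Sigma$ positive definite. The graph is still square. Every solution extends by (\ref{eq:forward}), and remains regular because the new Jacobian is block triangular.

The rows of $L_P$ indexed by $P$ form an identity matrix, so $L_P$ is determined by its column space. Two solutions with different $L_P$ thus have different matrices $M_P^{-1}L_P^T$. Since $\Sigma_{V,y}$ is generic, they have different columns $\Lambda_{P,y}$.

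Summarize $P_1,\dots,P_k$ by vertices $y_1,\dots,y_k$. Then summarize $\{y_1,\dots,y_k\}$ by $y$, and $\{y\}$ by $z$. Before each step, perturb $\Sigma$ as above, by so little that distinct columns stay distinct. The coefficient $\lambda_{yz}$ takes $N$ distinct values.
\end{proof}

Let $d_a^-$ be the number of neighbors of $a$ that precede it in $\Gamma$. The \emph{excess} of a demand is $\sum_a(d_a-d_a^-)_+$.

\begin{thm}\label{thm:transfer}
Let $\Gamma$ have $m$ vertices and maximum degree at most $\Delta$. Let $\mathbf d$ be a demand with excess $k\ge1$ and $N(\Gamma,\mathbf d)\ge1$. For every $w\ge1$,
$$
R\big(w(m+C)+k+2,\;kw^2\big)\;\ge\;N(\Gamma^{(w)},\mathbf d),
$$
where $C=C(\Delta)$ is an integer bounded by a polynomial in $\Delta$. For $w=1$, the direct effect constructed has degree exactly $N(\Gamma,\mathbf d)$.
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:lines} to the subspaces of Proposition \ref{prop:blowup}. The resulting graph has at most $w(m+C_0+\Delta)$ vertices. The vertex $(a,i)$ is the head of $w(d_a-d_a^-)_+$ bows, so there are $kw^2$ bows in all. Their heads lie in at most $k$ of the sets $\{(a,i):0\le i<w\}$, and these sets contain no directed edges. Proposition \ref{prop:separate} gives the inequality.

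For $w=1$, the full system (\ref{eq:fiber}) is a reduced system, and we count its assignments. A pool vertex has no parents and receives no equations. The vertices added in Proposition \ref{prop:separate}, taken in reverse order, must each receive the equations of their incoming edges. Only the edges of $\Gamma$ remain, with demand $\mathbf d$. By Proposition \ref{prop:bezout} the degree is at most $N(\Gamma,\mathbf d)$, and the real solutions show that equality holds.
\end{proof}

\section{EXTREMAL RESULTS}

We now choose $\Gamma$ and $\mathbf d$. Let $\Gamma_{M,k}$ be the graph on $\{0,1,\dots,M+1\}$ in which distinct vertices are adjacent when they differ by at most $k$. Its maximum degree is at most $2k$, so the constant $C$ of Theorem \ref{thm:transfer} does not depend on $M$.

\subsection{ONE BOW}

\begin{thm}\label{thm:one}
For graphs with one bow, the following hold.
\begin{itemize}
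\item[(i)] Both $R(n,1)$ and $A(n,1)$ are $2^{n-o(n)}$.
\item[(ii)] For every $N\ge1$, some such graph on $O(1+\log N)$ vertices has a direct effect of degree exactly $N$. All $N$ values are attained by real parameters, on a nonempty open set of covariance matrices.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $\Gamma$ has an increasing path from $u$ to $v$, where $u<v$, and put $d_a=d_a^-+1_{a=u}-1_{a=v}$. This demand has excess one. It is met exactly when the edges given to their earlier endpoints form an increasing path from $u$ to $v$. So $N(\Gamma,\mathbf d)$ is the number of these paths.

For (i), take $\Gamma_{M,k}$ with $u=0$ and $v=M+1$. Every subset of $\{1,\dots,M\}$ that contains the multiples of $k$ is the interior of such a path. Theorem \ref{thm:transfer} with $w=1$ gives
$$
R(M+C+5,1)\ge2^{(1-1/k)M}.
$$
Let $M\to\infty$ and then $k\to\infty$. The upper bound is in Theorem \ref{thm:upper}.

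For (ii), a single edge handles $N=1$. Otherwise write $N$ in binary as $1\beta_1\cdots\beta_l$. Start with a path $s_0\to\cdots\to s_l$ and put $c_0=s_0$. For $i=1,\dots,l$, add vertices $c_i'$ and $c_i$ and edges $c_{i-1}\to c_i'\to c_i$ and $c_{i-1}\to c_i$. Also add $s_i\to c_i$ if $\beta_i=1$. There are $N$ paths from $c_0$ to $c_l$, and the maximum degree is at most five. Order the vertices topologically and apply Theorem \ref{thm:transfer} with $w=1$.
\end{proof}

\subsection{MANY BOWS}

A \emph{fractional orientation} gives a share $p_e\in[0,1]$ of each edge $e$ to one endpoint and the share $1-p_e$ to the other. Put $h(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms. The next statement is a weak form of the coefficient bound of \citet{Gurvits}. We include its short proof.

\begin{prop}\label{prop:entropy}
Let $\Gamma$ have $m$ vertices and maximum degree at most $\Delta$. If a fractional orientation gives each vertex $a$ an integer total $d_a$, then
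$$
N(\Gamma,\mathbf d)\ge(\Delta+1)^{-m}\exp\sum_e h(p_e).
$$
\end{prop}

\begin{proof}
The number $N(\Gamma,\mathbf d)$ is the coefficient of $t^{\mathbf d}$ in $P=\prod_{aa'}(t_a+t_{a'})$, the product being over the edges. By the weighted arithmetic--geometric mean inequality, $P(t)\ge\gamma t^{\mathbf d}$ for positive $t$, where $\gamma=\exp\sum_e h(p_e)$.

The polynomial $P$ is \emph{stable}: it does not vanish when all variables have positive imaginary part. Differentiating a stable polynomial, or setting a variable to a real value, gives a stable polynomial or zero \citep{Wagner}. Fix positive values for all variables but $t_a$. The resulting polynomial has real roots and nonnegative coefficients, so its coefficients are log-concave and supported on an interval. This interval contains $d_a$, because $P(t)\ge\gamma t^{\mathbf d}$. Some $t_a>0$ therefore makes the term of degree $d_a$ a largest term, and there are at most $\Delta+1$ terms.

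It follows that the coefficient $P_1$ of $t_a^{d_a}$ satisfies
$$
P_1\ge\frac{\gamma}{\Delta+1}\prod_{a'\ne a}t_{a'}^{d_{a'}}
$$
for all positive values of the other variables. Since $P_1$ is again stable, we can repeat the argument for each remaining variable.
\end{proof}

\begin{thm}\label{thm:main}
The largest real count and the largest degree grow as follows.
\begin{itemize}
\item[(i)] If $b\to\infty$ and $b/n^2\to0$, then
$$
\log R(n,b)\;\sim\;\log A(n,b)\;\sim\;\pi n\sqrt{b/3}.
$$
\item[(ii)] There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le b\le\binom n2$,
$$
2^{c\,n\sqrt b}\le R(n,b)\le A(n,b)\le2^{4n\sqrt b}.
$$
In particular, both maxima over all acyclic graphs with at most $n$ vertices are $2^{\Theta(n^2)}$.
\end{itemize}
\end{thm}

\begin{proof}
Both upper bounds follow from Theorem \ref{thm:upper}. In (i) we have $b=o(n\sqrt b)$. In (ii) we have $b\le n\sqrt b$ and $\pi/(\sqrt3\log2)<3$.

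For the lower bound in (i), let $k\ge4$ be an integer. Choose $\tau>0$ so that
$$
p_\ell=\frac1{1+e^{\tau\ell}}\qquad\text{satisfies}\qquad\sum_{\ell=1}^k\ell p_\ell=k.
$$
This is possible because the sum decreases from $k(k+1)/4$ to $0$ as $\tau$ increases. Put $S_k=\sum_{\ell=1}^kh(p_\ell)$.

We first estimate $S_k$ as $k\to\infty$. Since $k\le\sum_{\ell\ge1}\ell e^{-\tau\ell}\le\tau^{-2}$, we have $\tau\to0$. Also $\tau k\to\infty$, for otherwise $\sum_\ell\ell p_\ell$ would have order $k^2$ along a subsequence. Riemann sums for
$$
\int_0^\infty\frac{x\,dx}{1+e^x}=\int_0^\infty\log(1+e^{-x})\,dx=\frac{\pi^2}{12}
$$
now give $k\sim\pi^2/(12\tau^2)$ and
\begin{equation}\label{eq:Sk}
S_k=\tau k+\sum_{\ell=1}^k\log(1+e^{-\tau\ell})\sim\frac{\pi^2}{6\tau}\sim\pi\sqrt{k/3}.
\end{equation}

Next we define a fractional orientation of $\Gamma_{M,k}$ for $M\ge2k$, by specifying the share of each edge that goes to its earlier endpoint. An edge of length $\ell$ inside $\{1,\dots,M\}$ has share $p_\ell$. For $1\le a\le k$, let $\delta_a=\sum_{\ell=a}^kp_\ell$, so that $\sum_a\delta_a=k$. Give the edges $\{0,a\}$ and $\{M+1-a,M+1\}$ the share $\delta_a-\lfloor\delta_a\rfloor$. If $d_a$ is the total received by $a$, then
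$$
d_a-d_a^-=
\begin{cases}
k-\sum_{a'=1}^k\lfloor\delta_{a'}\rfloor&\text{if }a=0,\\
\lfloor\delta_a\rfloor&\text{if }1\le a\le k,\\
0&\text{if }k<a\le M-k.
\end{cases}
$$
These values are nonnegative integers, and the value at $M+1-a$ is the negative of the value at $a$. Thus $\mathbf d$ is a demand with excess $k$.

The fractional orientation lifts to the cover $\Gamma_{M,k}^{(w)}$. There are at least $M-k$ edges of each length $\ell\le k$ inside $\{1,\dots,M\}$, so Proposition \ref{prop:entropy} gives
$$
\log N(\Gamma_{M,k}^{(w)},\mathbf d)\ge w^2\big[(M-k)S_k-(M+2)\log(2k+1)\big].
$$

Fix $k$, let $C=C(2k)$, and take
$$
w=\big\lfloor\sqrt{b/k}\big\rfloor,\qquad M=\Big\lfloor\frac{n-k-2}{w}\Big\rfloor-C-2.
$$
Under the hypotheses of (i), we have $w\sim\sqrt{b/k}$ and $M\sim n/w\to\infty$. Theorem \ref{thm:transfer} yields
$$
\liminf\frac{\log R(n,b)}{n\sqrt b}\ge\frac{S_k-\log(2k+1)}{\sqrt k}.
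$$
By (\ref{eq:Sk}), the right side tends to $\pi/\sqrt3$ as $k\to\infty$. This proves (i).

Since $\pi/\sqrt3>1$, part (i) provides constants $b_0$ and $\gamma>0$ such that $\log R(n,b)\ge n\sqrt b$ whenever $b_0\le b\le\gamma n^2$. For $b<b_0$, use $R(n,b)\ge R(n,1)$ and Theorem \ref{thm:one}. For $b>\gamma n^2$, use $R(n,b)\ge R(n,\lfloor\gamma n^2\rfloor)$ and $\sqrt b\le n$. This proves (ii).
\end{proof}

\subsection{COMPUTING THE DEGREE}

\begin{thm}
Computing the degree of a given direct effect is \#P-hard, even for square acyclic graphs that are known to be generically finite-to-one.
\end{thm}

\begin{proof}
\citet{MW} proved that it is \#P-hard to count the Eulerian orientations of a graph $\Gamma$ with even degrees. Subdividing edges preserves the count, so we may assume that $\Gamma$ is simple and has an edge. The count is $N(\Gamma,\mathbf d)\ge1$ with $d_a=\deg(a)/2$. The first nonisolated vertex makes the excess positive.

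Theorem \ref{thm:transfer} with $w=1$ gives a direct effect of exactly this degree. Its graph has polynomial size. It can be built in polynomial time, because the pool and the bases $Z_j$ are found by rational linear algebra. No covariance matrix needs to be computed.
\end{proof}

\section{DISCUSSION}

The number of bows determines the worst-case finite ambiguity of an acyclic linear model, through the quantity $n\sqrt b$. Our examples have as many parameters as covariances and pass the Jacobian test for local identifiability. That test is therefore compatible with $2^{\Theta(n^2)}$ real values of one causal effect, all of which fit the same distribution exactly.

The results also bear on the closing question of \citet{GSS}. Their method outputs a polynomial relating an effect to the covariances. For the graphs of Theorem \ref{thm:one}(i), every nonzero polynomial of this kind has degree at least $2^{n-o(n)}$ in the effect, so no term order can lower it. After deleting one bidirected edge the graph is bow-free, and every parameter has degree one. This is a statement about the output of elimination, and not a lower bound for merely deciding identifiability.

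Two questions remain. When $b$ is a fixed fraction of $n^2$, the pool is no longer negligible, and we have found the order of the exponent but not its constant. Also, while the degree describes a generic covariance matrix, our real solutions are exhibited only near a singular one. It would be useful to know how many are real when the covariance matrix is drawn at random.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.49087(2026)]{Tree}
arXiv:2612.49087 (2026). Generic identification in tree-shaped structural causal models: a complete graphical criterion. Preprint.

\bibitem[Bartzos et al.(2020)]{BES}
Bartzos, E., Emiris, I. Z. and Schicho, J. (2020). On the multihomogeneous B\'ezout bound on the number of embeddings of minimally rigid graphs. \emph{Applicable Algebra in Engineering, Communication and Computing} 31, 325--357.

\bibitem[Brito and Pearl(2002)]{BP}
Brito, C. and Pearl, J. (2002). A new identification condition for recursive models with correlated errors. \emph{Structural Equation Modeling} 9, 459--474.

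\bibitem[D\"orfler et al.(2024)]{DZBL}
D\"orfler, J., van der Zander, B., Bl\"aser, M. and Li\'skiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

\bibitem[Drton(2018)]{Drton}
Drton, M. (2018). Algebraic problems in structural equation modeling. \emph{Advanced Studies in Pure Mathematics} 77, 35--86.

\bibitem[Foygel et al.(2012)]{FDD}
Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. \emph{Annals of Statistics} 40, 1682--1713.

\bibitem[Garc\'{\i}a-Puente et al.(2010)]{GSS}
Garc\'{\i}a-Puente, L. D., Spielvogel, S. and Sullivant, S. (2010). Identifying causal effects with computer algebra. \emph{Proceedings of UAI}. arXiv:1007.3784.

\bibitem[Gupta and Bl\"aser(2024)]{GB}
Gupta, A. and Bl\"aser, M. (2024). Identification for tree-shaped structural causal models in polynomial time. \emph{Proceedings of AAAI}.

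\bibitem[Gurvits(2015)]{Gurvits}
Gurvits, L. (2015). Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications. \emph{Information and Computation} 240, 42--55.

\bibitem[Hollering et al.(2026)]{HMS}
Hollering, B., Misra, P. and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

\bibitem[McKelvey and McLennan(1997)]{MM}
McKelvey, R. D. and McLennan, A. (1997). The maximal number of regular totally mixed Nash equilibria. \emph{Journal of Economic Theory} 72, 411--425.

\bibitem[Mihail and Winkler(1996)]{MW}
Mihail, M. and Winkler, P. (1996). On the number of Eulerian orientations of a graph. \emph{Algorithmica} 16, 402--414.

\bibitem[Morgan and Sommese(1987)]{MS}
Morgan, A. and Sommese, A. (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Applied Mathematics and Computation} 24, 101--113.

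\bibitem[Strassen(1987)]{Strassen}
Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. \emph{Journal f\"ur die reine und angewandte Mathematik} 375/376, 406--443.

\bibitem[Wagner(2011)]{Wagner}
Wagner, D. G. (2011). Multivariate stable polynomials: theory and applications. \emph{Bulletin of the American Mathematical Society} 48, 53--84.

\end{thebibliography}

\end{document}
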